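# Linear programming with constraint generation is subcubic-equivalent to online matrix-vector multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a system of linear inequalities in $d$ variables that is revealed by constraint generation: an oracle, which may remember earlier queries, returns an inequality violated by the current point. The solution set is fixed in advance, lies in $[-1,1]^d$ and contains a ball of radius $\rho$. Let $L=\log_2(d/\rho)$, let the coefficients have $O(L)$ bits, and charge $d$ steps for each oracle call. We prove that a solution can be found in randomized time $d^{3-\varepsilon}L^{O(1)}$ for some $\varepsilon>0$ if and only if online matrix-vector multiplication over the integers has a randomized algorithm with exponent below 3. Hence, if the online matrix-vector conjecture holds, the exponent 3 of the fastest cutting-plane methods is optimal, already for $\rho=d^{-6}$.

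*Key words:* Linear programming, constraint generation, cutting planes, potential functions, rank-one updating, fine-grained complexity.

## 1. Introduction

Karmarkar [19] reduced the cost of an interior step by correcting an inverse matrix one rank at a time. Ye [28] combined this technique with descent on a primal-dual potential function and solved linear programs in $O(n^3L)$ arithmetic operations, where $n$ is the number of variables and $L$ the data length. For programs given in advance, the exponent 3 has since been lowered by grouping the corrections and using fast matrix multiplication. Vaidya [26] obtained 2.5, and Cohen, Lee and Song [9] matched the best matrix multiplication bound then known. Jiang, Kyng and Zöcklein [17] recently reached the matrix multiplication exponent itself. The bit complexity of such methods is studied by Ghadiri, Peng and Vempala [12].

Many programs are not given in advance. Their rows, or dually their columns, are generated in response to the current iterate. The ellipsoid method handles this setting with about $d^4$ operations in $d$ variables [13]. Vaidya [27] and Atkinson and Vaidya [3] introduced interior methods that need only about $d$ generated rows. Lee, Sidford and Wong [22] brought the work down to $d^3L^{O(1)}$. Jiang, Lee, Song and Wong [16] obtained $O(d^3L)$ and gave evidence that this is best possible. Thus the exponent has stayed at 3, although these algorithms also use fast matrix multiplication.

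Existing lower bounds do not explain this difference. The classical bound on the number of oracle calls [25] gives a time bound of only about $d^2$. Marsden et al. [24], Blanchard, Zhang and Jaillet [5], and Chen and Peng [8] prove tradeoffs between calls and memory. Conditional time bounds are known for dynamic packing and covering programs [4] and for dynamic least squares [18]. The latter rest on the online matrix-vector (OMv) conjecture of Henzinger et al. [14]. In those problems a prescribed answer is due after every change. A constraint generation algorithm owes only one final point, and it need not solve any least-squares problem along the way.

This leaves a basic question. Is the cubic cost a weakness of rank-one updating, or is it necessary when the constraints arrive one at a time?

We show that constraint generation has an algorithm with exponent below 3 exactly when online matrix-vector multiplication over the integers has one. The equivalence is unconditional. Under the OMv conjecture it gives a cubic lower bound for randomized algorithms, with no assumption on their iterates or their memory. The solution set is fixed in advance, but the oracle may use earlier queries in choosing which violated inequality to return. To our knowledge, no cubic lower bound for this problem has been derived from a standard hypothesis before.

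Sections 3 and 4 contain the main argument, which turns an arbitrary solver into a multiplication algorithm. Several ingredients have precedents. Our instances combine a linear relation with a sequential search, as in [24], and their uninformative cuts resemble the wall of Bubeck et al. [7]. Repeated reduction of a residual is used in [18], and learning from expensive queries is used by Larsen and Williams [21]. Sections 5 and 6 prove the converse, by a fast implementation of a variant of the Atkinson–Vaidya method.

## 2. Constraint generation and online multiplication

Time is measured on a randomized word RAM with words of logarithmic length. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm. We compare two problems.

**CG$(d,\rho)$.** Let $d\ge2$ and $L=\log_2(d/\rho)$. An unknown system of inequalities $a^{\mathrm T}x\le\beta$ has integer coefficients of at most $10L$ bits and any number of rows. Its solution set $K$ lies in $[-1,1]^d$ and contains a ball of radius $\rho$. Given $x$, an oracle accepts it if $x\in K$, and otherwise returns a row violated by $x$. The task is to have a point accepted.

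The system is fixed before the algorithm starts. The oracle may use earlier queries and its own random bits, but it cannot see the algorithm's memory. Each call costs at least $d$ steps. An algorithm *solves CG in time $t$* if, for every system and oracle, it succeeds within $t$ steps with probability at least $2/3$.

**MV$(n)$.** A matrix $M\in\{0,1\}^{n\times n}$ is given, followed by $n$ vectors in $\{0,1\}^n$. The integer product of $M$ with each vector must be output before the next vector is given. All products must be correct with probability at least $2/3$.

The OMv conjecture [14] states that even the Boolean products cannot be computed in this way in time $O(n^{3-\varepsilon})$, for any $\varepsilon>0$.

**Theorem 1.** *The following statements are equivalent.*

(a) *For some $\varepsilon>0$, CG$(d,\rho)$ can be solved for all $d$ and $\rho$ in time $d^{3-\varepsilon}L^{O(1)}$, with $O(dL^2)$ calls.*

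(b) *For some $\varepsilon>0$, CG$(d,d^{-6})$ can be solved in time $O(d^{3-\varepsilon})$.*

(c) *For some $\varepsilon>0$, MV$(n)$ can be solved in time $O(n^{3-\varepsilon})$.*

*Without any hypothesis, CG$(d,\rho)$ can be solved in time $d^3L^{O(1)}$.*

**Corollary 1.** *If the OMv conjecture holds, there is no $\varepsilon>0$ for which CG$(d,d^{-6})$ can be solved with $O(d^{2-\varepsilon})$ calls and $O(d^{3-\varepsilon})$ other steps.*

Clearly (a) implies (b). Theorem 2 below shows that (b) implies (c), and Theorem 4 gives the remaining assertions.

We need one fact about random projections. Let $n$ be a large power of two. A *grid vector* is a vector in $\mathbb R^n$ whose entries are multiples of $n^{-10}$ and have absolute value at most $n^4$. There are $2^{O(n\log n)}$ grid vectors. Fix $0<\gamma\le 1/10$. A matrix $S\in\{\pm1\}^{k\times n}$ *preserves* $y$ if

$$\left|\,\|Sy\|^2/k-\|y\|^2\right|\le\gamma\|y\|^2 .$$

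A uniformly random $S$ fails to preserve a given $y$ with probability at most $2\exp(-k\gamma^2/5)$ (Achlioptas [1]).

**Lemma 1.** *For a suitable $k=O(\gamma^{-2}\log n)$, a pool of $n^{16}$ independent random matrices has the following property with probability $1-o(1)$: every grid vector is preserved by all but a fraction $n^{-7}$ of the pool.*

**Proof.** Choose $k$ so that the failure probability for one matrix is at most $n^{-7}/2$. By Hoeffding's inequality, a given vector violates the conclusion with probability at most $\exp(-n^2/2)$. Sum over the grid vectors. $\square$

The property holds for all grid vectors at once. It therefore applies even to vectors computed from the pool.

## 3. The hard systems

Suppose that an algorithm $\mathcal A$ satisfies (b), with $\varepsilon\le1$. Fix $\delta<\varepsilon/4$ with $1/\delta$ a positive integer. Take $n$ large, with $n^\delta$ a power of two, and set

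$$d=2n,\qquad t_0=n^{3-4\delta},\qquad \tau=n^{2-\delta},\qquad \eta=n^{-2},\qquad \theta=\frac{\delta}{96},\qquad \gamma=\frac{\theta}{12}.$$

Then $\mathcal A$ solves CG$(d,d^{-6})$ in time $t_0$. Constants may depend on $\delta$.

Fix $M\in\{0,1\}^{n\times n}$ and a pool with the property in Lemma 1. Store $SM$ for every $S$ in the pool. Write points of $\mathbb R^d$ as pairs of vectors in $\mathbb R^n$, and multiply all coordinates by $8n^2$. The enclosing box becomes $[-8n^2,8n^2]^{d}$, and the required radius becomes $n^{-4}/8$.

A *route* is a sequence of grid vectors $c_0=0,c_1,\dots,c_T$ with $T\le n$ and $\|c_t-c_{t-1}\|\le5$. Its solution set $K$ is the cube with center $(c_T,Mc_T)$ and half-side $n^{-4}/8$. This cube lies inside the box. Its system consists of all inequalities of the permitted length that hold on $K$.

The oracle will lead $\mathcal A$ past the points $(c_t,Mc_t)$ in order. It works in stages $t=1,\dots,T$, and uses the following rules in stage $t$. The variables in the returned inequalities are $(u',w')$.

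**(R0)** If the query is outside the box, return a violated face of the box. Otherwise round the query to a pair $(u,w)$ of grid vectors.

**(R1)** If $\|u-c_t\|>1$, compute by a fixed rule a grid vector $z$ with $\|z\|\le1$ that is within $n^{-9}$ of $(u-c_t)/\|u-c_t\|$. Return the *wall*
$$z^{\mathrm T}(u'-c_t)\le 3/4 .$$

**(R2)** Otherwise draw $S$ at random from the pool. If some row $r^{\mathrm T}$ of $S$ has $|r^{\mathrm T}(w-Mu)|>\eta/2$, take the first such row and return
$$\pm r^{\mathrm T}(w'-Mu')\le\eta/4$$
with the sign that $(u,w)$ violates.

**(R3)** Otherwise the query *arrives*. Stage $t$ ends, and the same query is passed to the next stage.

Rule (R2) is a form of Freivalds' test [11]. Applying the rules takes time $n\log^{O(1)}n$ and requires no later point of the route. The margins exceed the rounding errors, so each returned inequality is violated by the unrounded query. After denominators are cleared, its coefficients have fewer than $10L$ bits.

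The inequalities from (R0) hold on $K$. So do those from (R2), since on $K$

$$|r^{\mathrm T}(w'-Mu')|\le (n+n^2)\,n^{-4}/8\le\eta/4 .$$

A wall issued in stage $t$ holds on $K$ provided that

$$z^{\mathrm T}(c_T-c_t)\le 1/2. \tag{1}$$

The *oracle of the route* follows the rules until stage $T$ ends, or until they would return an inequality that fails somewhere on $K$. From then on it accepts the points of $K$ and returns a face of $K$ at all other points. This is a legitimate oracle for a fixed system. As long as all walls satisfy (1), it follows the rules and accepts nothing before the end of stage $T$.

A *seed* specifies the random bits of $\mathcal A$ and the successive draws in (R2). A seed is *good for a route* if, with the oracle of that route, $\mathcal A$ succeeds within $t_0$ steps and every arrival satisfies

$$\|w-Mu\|\le\eta. \tag{2}$$

**Lemma 2.** *Draw $n^3$ independent seeds. With probability $1-o(1)$, for every route at least three fifths of these seeds are good.*

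**Proof.** Fix a route. The vector $w-Mu$ in (R2) is a grid vector. If $S$ preserves it and the query arrives, then $(1-\gamma)\|w-Mu\|^2\le\eta^2/4$, which gives (2).

At most $n^2$ draws are made in $t_0$ steps, and each is independent of the query it tests. Hence a seed is good with probability at least $2/3-n^{-5}$. By Hoeffding's inequality, the conclusion fails for this route with probability $\exp(-\Omega(n^3))$. There are only $2^{O(n^2\log n)}$ routes. $\square$

This is Adleman's argument [2]. It allows us to choose the route after inspecting the seeds.

## 4. The multiplication algorithm

Suppose that the route is extended by $c_T+4v$. An arrival satisfying (2) then reveals, approximately, the product of $M$ with a vector within $1/4$ of $v$. If the arrival comes quickly, we use it and undo the computation. If it does not, we may keep the extension, which uses up part of the running time of $\mathcal A$. The difficulty is to keep all earlier walls valid while the route grows.

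We maintain the following state.

1. A route $c_0,\dots,c_T$, initially with $T=0$, and the product $Mc_T$.
2. One copy of $\mathcal A$ for each of the $n^3$ seeds, run under (R0)–(R3) for at most $t_0$ steps. A copy that completes all $T$ stages is *live* and is suspended at that moment.
3. The set $Z$ of the normals $z$ of all walls issued in these runs, with their products $Mz$. Its size is at most $n^3t_0/d\le n^5$.
4. A list of at most $n^{1-\delta}$ *hard vectors*, initially empty. We also store an orthonormal basis $U$ of their span, rounded to the grid, and the product $MU$.

The set $Z$ is too large to scan for each product. We search it by table lookup, as in [15, 20].

**Lemma 3.** *Tables can be built from $Z$ in time $n^{O(1)}$ with the following property. Given a grid vector $v$ with $\|v\|\le1.1$ and an integer $\ell$, a search takes time $\ell n\log^{O(1)}n$. It returns either nothing or some $z\in Z$ with $|z^{\mathrm T}v|\ge\theta/2$. If $|z^{\mathrm T}v|>\theta$ for some $z\in Z$, it returns nothing with probability at most $2^{-\ell}$.*

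**Proof.** By a volume estimate, the lattice $(\gamma/\sqrt k)\mathbb Z^k$ has $(O(1/\gamma))^k=n^{O(1)}$ points $g$ of norm at most 2. For every such $g$ and every $S$ in the pool, store a vector $z\in Z$ maximizing $|g^{\mathrm T}Sz|$.

To search, draw $S$ and round $Sv/\sqrt k$ to a lattice point $g$ within distance $\gamma$. If the table has an entry for $g$, test that entry by computing its inner product with $v$.

With probability at least $1-(3n^5+1)n^{-7}\ge1/2$, the matrix $S$ preserves $v$ and all the vectors $z$ and $z\pm v$. In that case $\|g\|\le2$, and polarization gives

$$\left|g^{\mathrm T}Sz/\sqrt k-z^{\mathrm T}v\right|\le\gamma\sqrt{1+\gamma}+\frac\gamma2\left(\|z\|^2+\|v\|^2\right)\le3\gamma$$

for every $z\in Z$. The stored vector therefore attains $\max_{z\in Z}|z^{\mathrm T}v|$ to within $6\gamma=\theta/2$. Repeat $\ell$ times. $\square$

Let $N$ be the number of products to be computed, and let $\ell$ be a sufficiently large multiple of $\log(nN)$. Given a grid vector $x$ with $\|x\|\le1$, the following algorithm seeks a pair $(p,q)$ with

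$$\|x-p\|\le1/2,\qquad \|q-Mp\|\le2\eta. \tag{3}$$

Its first loop is matching pursuit [23] combined with a projection. The vector $v$ is rounded to the grid after each change.

**Halving Algorithm.**

> Set $v=x$ and $q=0$;
>
> **repeat**
>
> > set $g=U^{\mathrm T}v$, $\;q=q+(MU)g$, $\;v=v-Ug$;
> >
> > **if** $\|v\|\le1/2$ **then return** $(x-v,\,q)$;
> >
> > search $Z$ as in Lemma 3;
> >
> > **if** $z$ is found **then** set $q=q+(z^{\mathrm T}v)Mz$ and $v=v-(z^{\mathrm T}v)z$;
>
> **until** the search returns nothing;
>
> **for** $\sigma=1$ and $\sigma=-1$, $\ell$ times each, **do**
>
> > choose a copy at random;
> >
> > if it is live, run a trial stage with the point $c_T+4\sigma v$ for at most $\tau$ steps, and then undo these steps;
> >
> > **if** it arrived at $(u,w)$, and the median of $\|S(w-Mu)\|/\sqrt k$ over $\ell$ fresh draws from the pool is at most $3\eta/2$, **then return**
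> > $$\left(x-v+\tfrac\sigma4(u-c_T),\ \ q+\tfrac\sigma4(w-Mc_T)\right);$$
>
> update the state with $v$;
>
> compute $Mx$ directly and **return** $(x,Mx)$.

An *update with $v$* has three parts.

**(U1)** Scan $Z$, and abort if $|z^{\mathrm T}v|>\theta$ for some $z\in Z$. Otherwise append $v$ to the hard vectors.

**(U2)** With probability $n^{-\delta}$, choose a uniformly random sign $\sigma$ and extend the route by $c_T+4\sigma v$. In that case, run every live copy through the new stage, subject to its total limit $t_0$, and add the new wall normals to $Z$.

**(U3)** Recompute $U$, the stored products and the tables. Abort if there are now $n^{1-\delta}$ hard vectors.

An update takes time $n^{O(1)}$. A trial uses the copy's stored seed, so it reproduces exactly what that copy would do in (U2).

We first examine the repeat loop. Subtracting $(z^{\mathrm T}v)z$ lowers $\|v\|^2$ by at least $\theta^2/4$. Each projection and rounding differs from its exact counterpart by $O(n^{-9})$. Hence the loop makes $O(\theta^{-2})$ passes, and throughout it

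$$\|v\|\le1+o(1),\qquad \|q-M(x-v)\|\le\eta. \tag{4}$$

In particular, (U2) produces a route as defined in Section 3.

The last change to $v$ before an update is a projection. Distinct hard vectors therefore have inner products of absolute value at most $n^{-2}$. Their Gram matrix has norm at most 2, and so

$$\sum_j (z^{\mathrm T}v_j)^2\le2\qquad\text{whenever }\|z\|\le1, \tag{5}$$

where $v_1,v_2,\dots$ are the hard vectors.

Inequality (5) alone does not keep a wall valid. This is why the route is extended in only a small random fraction of the updates.

**Lemma 4.** *With probability $1-o(1)$, every wall recorded in $Z$ satisfies (1) at all times.*

**Proof.** Fix $i\le n^5$ and consider the $i$th wall recorded, with normal $z$ and stage $t$. For each later update $j$ that passes (U1), put $\alpha_j=4z^{\mathrm T}v_j$. Put $\alpha_j=0$ for all other $j$. Let $\zeta_j$ be the sign chosen in (U2), or zero if the route is not extended. The successive values of $z^{\mathrm T}(c_T-c_t)$ are the partial sums of $\sum_j\zeta_j\alpha_j$.

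Each $\alpha_j$ is determined before $\zeta_j$ is drawn. By (U1) and (5),

$$|\alpha_j|\le4\theta,\qquad \sum_j\alpha_j^2\le32 .$$

Let $\mu=12\ln n$, so that $e^{\mu|\alpha_j|}\le n^{48\theta}=n^{\delta/2}$. Since $\cosh s-1\le s^2e^{|s|}$, the conditional expectation of $e^{\mu\zeta_j\alpha_j}$ given the past is

$$1+n^{-\delta}(\cosh\mu\alpha_j-1)\le\exp\left(n^{-\delta/2}\mu^2\alpha_j^2\right).$$

Thus

$$\exp\Big(\mu\sum_{j\le h}\zeta_j\alpha_j-n^{-\delta/2}\mu^2\sum_{j\le h}\alpha_j^2\Big),\qquad h=0,1,\dots,$$

is a nonnegative supermartingale starting at 1. The subtracted term is at most $32\mu^2n^{-\delta/2}\le1$. By the maximal inequality, some partial sum exceeds $1/2$ with probability at most $e^{1-\mu/2}=e\,n^{-6}$. Sum over $i\le n^5$. $\square$

Call a copy *quick for $(v,\sigma)$* if it is live and its trial stage with $c_T+4\sigma v$ ends within $\tau$ steps, at an arrival satisfying (2).

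**Lemma 5.** *Suppose that the conclusions of Lemmas 2 and 4 hold. Suppose also that at every update, and for each sign, fewer than one tenth of the copies are quick. Then $T\le1.2\,n^{1-3\delta}$ at all times.*

**Proof.** Consider the current route. All recorded walls satisfy (1), so the stored run of every copy is an initial part of its run with the oracle of this route. No point is accepted in that part. A copy whose seed is good for the route must therefore have completed all $T$ stages within $t_0$ steps, with every arrival satisfying (2). Such a copy was quick in all but at most $t_0/\tau$ stages.

Count the pairs consisting of a stage and a copy that was quick in it, and divide by $n^3$. This gives

$$\frac35\left(T-\frac{t_0}{\tau}\right)\le\frac T{10}.$$

Hence $T\le1.2\,t_0/\tau=1.2\,n^{1-3\delta}$. $\square$

We can now bound the total cost.

**Theorem 2.** *Assume (b), and choose $\delta$ and $n$ as in Section 3. There is a constant $C$, independent of $N$, such that the products of $M$ with any $N$ vectors in $\{0,1\}^n$ can be computed online in time*

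$$Nn^{2-\delta}\log^{O(1)}(nN)+n^C,$$

*with probability at least $2/3$ that all are correct. Consequently (b) implies (c).*

**Proof.** Given an input vector $y$, put $x_0=y/n$. For $0\le j<3\log_2n$, apply the halving algorithm to $x_j$, obtaining $(p_j,q_j)$. Let $x_{j+1}$ be $2(x_j-p_j)$, rounded toward zero to the grid. If (3) always holds, then $\|x_j\|\le1$ for all $j$. Since $\|M\|\le n$,

$$\Big\|Mx_0-\sum_j2^{-j}q_j\Big\|\le4\eta+n^{-2}+O(n^{-8})<\frac1{2n}.$$

Multiplying the sum by $n$ and rounding gives $My$ exactly.

The conclusions of Lemmas 1, 2 and 4 fail with total probability $o(1)$. Each of the following events has conditional probability $\exp(-\Omega(\ell))$ on each occasion when it could occur:

- A search returns nothing although some $|z^{\mathrm T}v|$ exceeds $\theta$.
- A median test rejects a residual of norm at most $\eta$, or accepts one of norm greater than $2\eta$.
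- At least a tenth of the copies are quick for $(v,\sigma)$, but the $\ell$ trials miss them all.

By the choice of $\ell$, with probability $1-o(1)$ none of these events ever occurs. Then (U1) never aborts, and the hypotheses of Lemma 5 hold.

Among $n^{1-\delta}$ independent tosses in (U2), at least $n^{1-2\delta}/2$ call for an extension, with probability $1-o(1)$. This exceeds the bound in Lemma 5. Thus fewer than $n^{1-\delta}$ updates occur, and (U3) never aborts.

Next we verify (3). For a return from the first loop it follows from (4), and for the direct computation it is trivial. For a return from a trial,

$$\|x-p\|=\tfrac14\|u-c_T-4\sigma v\|\le\tfrac14,\qquad \|q-Mp\|\le\eta+\tfrac14\cdot2\eta .$$

As for time, a projection involves at most $n^{1-\delta}$ columns. A trial executes at most $\tau$ steps and applies the rules $O(\tau/n)$ times. It is undone from a log of its memory changes. Apart from updates, each product therefore costs $n^{2-\delta}\log^{O(1)}(nN)$. The initialization, the fewer than $n$ updates and the accompanying direct products cost at most $n^C$ together. None of these depends on $N$. Stopping any run that exceeds the stated time proves the first assertion.

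For the second, take an instance of MV$(N)$ and choose an admissible $n=\Theta(N^{1/C})$. As in [14], split the matrix into $n\times n$ blocks. Run $O(\log N)$ independent replicas for each block and take the majority answer for each product. The total time is

$$(N/n)^2\left(Nn^{2-\delta}+n^C\right)\log^{O(1)}N=N^{3-\delta/C}\log^{O(1)}N. \qquad\square$$

## 5. The potential function algorithm

We turn to the converse. The algorithm and the counting argument in this section are essentially those of Atkinson and Vaidya [3]. We give a version that tolerates approximate weights, with a complete proof.

The algorithm holds $m$ inequalities valid on $K$. They are scaled so that $1/2\le\|a_i\|\le1$, and have slacks $s_i(x)=\beta_i-a_i^{\mathrm T}x$. Each carries a reference slack $\kappa_i>0$. The $2d$ faces of $[-1,1]^d$ are always present, with $\|a_i\|=1$ and $\kappa_i=2$. Define

$$\phi(x)=-\sum_i\ln\frac{s_i(x)}{\kappa_i},\qquad \Phi=\min_x\phi(x),\qquad H=\sum_i\frac{a_ia_i^{\mathrm T}}{s_i^2},$$

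$$\lambda=\left(\nabla\phi^{\mathrm T}H^{-1}\nabla\phi\right)^{1/2},\qquad \sigma_i=\frac{a_i^{\mathrm T}H^{-1}a_i}{s_i^2}.$$

The faces ensure that $H\succeq2I$. We use the standard bound $\phi(x)-\Phi\le\lambda^2$ for $\lambda\le0.68$ [6, Section 9.6.3].

A *centering step* replaces $x$ by $x-\widetilde H^{-1}\nabla\phi(x)$. Here $\widetilde H=\sum_iw_ia_ia_i^{\mathrm T}$, with each $w_i$ within a factor $1.1$ of $s_i^{-2}$.

**Lemma 6.** *If $\lambda\le1/8$, a centering step divides $\lambda$ by at least 3. It changes the vector $(\ln s_i)$ by at most 1 in norm.*

**Proof.** Let $h$ be the step and put $\xi_i=-a_i^{\mathrm T}h/s_i$. The new slacks are $s_i(1+\xi_i)$, and $\|\xi\|\le1.1\lambda$. This proves the second claim. The new gradient is

$$\nabla\phi+Hh+\sum_i\frac{a_i}{s_i}\,\frac{\xi_i^2}{1+\xi_i}.$$

Its norm with respect to $H^{-1}$ is at most $0.1\lambda+\|\xi\|^2/(1-\|\xi\|)$. Passing to the new Hessian multiplies this bound by at most $1+\|\xi\|$. The result is at most $\lambda/3$. $\square$

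**Cutting Algorithm.**

> Start with the faces of the box and $x=0$;
>
> **while** no point has been accepted **do**
>
> > compute estimates $\tilde\sigma_i$ within a factor 2 of $\sigma_i$;
> >
> > **if** some $i$ has $s_i\ge3\kappa_i$ and $\tilde\sigma_i\le1/200$ **then** delete one such inequality;
> >
> > **else**
> >
> > > set $\kappa_i=s_i$ for every $i$ with $s_i\ge3\kappa_i$;
> > >
> > > call the oracle at $x$, and stop if it accepts;
> > >
> > > with the returned normal $a$, add $a^{\mathrm T}y\le a^{\mathrm T}x+\kappa$ with reference slack $\kappa$, where $1/400\le a^{\mathrm T}H^{-1}a/\kappa^2\le1/100$;
> >
> > take three centering steps;
>
> **end.**

Every iteration starts with $\lambda\le0.01$. Indeed, an addition or deletion leaves $\lambda\le(0.01+0.1)/\sqrt{0.99}<1/8$, and three centering steps bring it below $0.005$.

**Lemma 7.** *Throughout the algorithm, $m=O(dL)$. All slacks, reference slacks and eigenvalues of $H$ lie between $2^{-O(L)}$ and $2^{O(L)}$.*

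**Proof.** Let $\bar m$ be the largest value of $m$ so far. At the start of an iteration, take $y\in K$ and put $t_i=s_i(y)/s_i(x)\ge0$. Writing $e$ for the vector of ones, we have

$$\sum_i(t_i-1)=-\nabla\phi^{\mathrm T}(y-x)\le\lambda\|t-e\|,\qquad \|t-e\|\le\sum_it_i+\sqrt m .$$

Hence $(y-x)^{\mathrm T}H(y-x)=\|t-e\|^2\le9\bar m^2$. Since $K$ contains a ball of radius $\rho$, it follows that $H\preceq(3\bar m/\rho)^2I$. Consequently all $s_i$ and $\kappa_i$ are at least $\rho/(6\bar m)$. They are also $O(\sqrt d)$, because $H\succeq2I$ and $x$ lies in the box.

Order the current inequalities, other than the faces, by the time when their reference slacks were last set. Within one iteration, put the added inequality last. Let

$$G_i=I+\sum_{j<i}a_ja_j^{\mathrm T}/\kappa_j^2 .$$

When $\kappa_i$ was last set, every earlier inequality $j$ was present, had its current reference slack, and satisfied $s_j\le3\kappa_j$. Thus $G_i\preceq9H$ at that time. Also $a_i^{\mathrm T}H^{-1}a_i/\kappa_i^2\ge1/400$ at that time. Therefore

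$$\det G_{i+1}\ge(1+1/3600)\det G_i .$$

The last determinant is at most $(1+36\bar m^3/\rho^2)^d$. Applying this when $m=\bar m$ gives $\bar m-2d=O(d\log(\bar m/\rho))$, so $\bar m=O(dL)$. The remaining bounds follow, since one iteration changes the slacks and $H$ by only a constant factor. $\square$

**Theorem 3.** *The cutting algorithm stops after $O(dL^2)$ iterations.*

**Proof.** A deletion raises $\phi(x)$ by at least $\ln3$ and leaves $\lambda\le1/8$. It therefore raises $\Phi$ by at least $\ln3-1/64>1$. Raising a reference slack cannot lower $\phi(x)$, and the term of an added inequality vanishes at $x$. Hence an iteration with an addition lowers $\Phi$ by at most $1/64$.

Initially $\Phi\ge0$. Evaluating $\phi$ at the center of the ball in $K$ shows that always $\Phi=O(mL)=O(dL^2)$. If $N_+$ and $N_-$ count additions and deletions, then

$$N_--N_+/64\le O(dL^2),\qquad N_+-N_-\le O(dL).$$

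Both counts are therefore $O(dL^2)$. $\square$

## 6. Further complexity analysis

We now show that fast matrix multiplication reduces everything in an iteration to subquadratic time, except for a few matrix-vector products. The weights are updated lazily, as in [19, 28], and inner products are precomputed, as in [26]. We use only the bound $O(d^{2.38})$ for matrix multiplication [10]. The notation $\widetilde O$ suppresses powers of $L$.

**Theorem 4.** *The cutting algorithm can be implemented, with success probability at least $2/3$, in time $\widetilde O(d^3)$. If MV$(n)$ can be solved in time $O(n^{3-\varepsilon})$, it can be so implemented in time $\widetilde O(d^{2.98}+d^{3-0.4\varepsilon})$.*

**Proof.** Divide the iterations into phases of length $P=\lceil d^{0.4}\rceil$. At the start of a phase, let $A_0$ have the current rows $a_i^{\mathrm T}$, and put $\bar w_i=s_i^{-2}$. Compute

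$$B=H^{-1},\qquad \Gamma=A_0BA_0^{\mathrm T}.$$

This costs $\widetilde O(d^{2.38})$, which is $\widetilde O(d^{1.98})$ per iteration. When a row $a$ is added, extend $\Gamma$ by computing $Ba$, $A_0Ba$, and the inner products of $Ba$ with the at most $P$ new rows.

At any moment, let $J$ index the rows that were added or deleted in this phase, together with those whose $s_i^{-2}$ is not within a factor $1.1$ of $\bar w_i$. By Lemma 6, the logarithms of the slacks of the surviving old rows have changed by a vector of norm $O(P)$. Hence $|J|=O(P^2)=O(d^{0.8})$.

Use the old weights outside $J$ and the current weights on $J$, giving weight zero to absent rows. Then $\widetilde H=B^{-1}+A_J^{\mathrm T}\Delta A_J$ with $\Delta$ diagonal, and

$$\widetilde H^{-1}=B-BA_J^{\mathrm T}(I+\Delta\Gamma_{JJ})^{-1}\Delta A_JB. \tag{6}$$

The small inverse can be computed afresh in time $\widetilde O(d^{1.91})$, and a product with $A_J$ costs $\widetilde O(d^{1.8})$. Apart from this work, a solve with $\widetilde H$ needs two products with $B$.

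To estimate the $\sigma_i$, let $A$ contain all current rows and let $W=\operatorname{diag}(w)$. Then

$$a_i^{\mathrm T}\widetilde H^{-1}a_i=\|W^{1/2}A\widetilde H^{-1}a_i\|^2 .$$

Draw a fresh sign matrix $S$ with $O(L)$ rows and form $SW^{1/2}A\widetilde H^{-1}A^{\mathrm T}$, using $O(L)$ solves. By [1], its column norms give the required estimates in all iterations, with probability at least $0.9$. One further solve determines an admissible $\kappa$.

Numbers of $O(L)$ bits suffice. By Lemma 7 and the identity

$$(I+\Delta\Gamma_{JJ})^{-1}=I-\Delta A_J\widetilde H^{-1}A_J^{\mathrm T},$$

all the matrices and inverses used have norm $2^{O(L)}$. Newton's iteration gives each inverse to accuracy $2^{-cL}$, for any fixed $c$, with $O(L)$ matrix multiplications. No inverse is obtained from a previous approximate inverse, and the slacks are recomputed from the rounded $x$. Errors therefore do not accumulate. For large $c$ they are absorbed by the margins in Section 5.

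An iteration thus costs $\widetilde O(d^{1.98})$, plus $\widetilde O(1)$ products of vectors with $A_0$, $A_0^{\mathrm T}$ or $B$. Computing these products directly gives the first assertion, by Theorem 3.

For the second assertion, note that these three matrices are fixed during a phase. Split them into $P\times P$ blocks, and split matrices and vectors by sign and binary digit. This yields $\widetilde O(d^2/P^2)$ instances of MV$(P)$ per phase. Their total cost is $\widetilde O(d^2P^{1-\varepsilon})$, which is $\widetilde O(d^{2-0.4\varepsilon})$ per iteration.

Use the majority of $O(L)$ replicas for each instance. Until a first error occurs, the vectors submitted are those of the error-free run, which does not depend on the random bits of the replicas. A union bound therefore makes all products correct with probability at least $0.9$. $\square$

This completes the proof of Theorem 1.

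## 7. Concluding remarks

The cutting algorithm sees only $O(dL^2)$ inequalities. A program of that size, given in advance, can be solved in well below cubic time [9, 12]. Under the OMv conjecture, Theorem 1 shows that receiving the inequalities in response to the iterates makes a polynomial difference. The cubic cost of rank-one updating is then the true cost of constraint generation. Conversely, a subcubic algorithm for integer online multiplication would at once give a subcubic cutting-plane method for these systems.

The lower bound has three limitations.

- It determines the exponent of $d$ but not the dependence on $L$.
- Its oracle remembers the current stage. It therefore does not exclude a faster randomized algorithm that is required to work only with memoryless oracles, or only with a sequence of inequalities fixed in advance.
- The oracle supplies no function values. Whether minimizing a convex function from exact values and subgradients also needs cubic time remains open.
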